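# Leave-One-Out Tuning and Forgetting in Repeated Hypothesis Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Hypothesis Transfer Learning (HTL) when it is repeated, so that the hypothesis learned on one domain is the source for the next. The algorithm is Regularized Least Squares with biased regularization, and the weight of the source minimizes the Leave-One-Out risk. We show that this tuning, although safe in any one transfer, can erase what has been learned, even when all domains are the same Gaussian regression problem. With $m\ll\sqrt d$ samples per domain in dimension $d$, the noiseless problem has a sharp threshold at source risk $(m^2/d)^{1/m}$. A better source is refined at a geometric rate, and a worse one is forgotten. Under moderate regularization, leaving the resulting trap takes $\exp(\Theta(d/m^2))$ domains, whereas the untuned algorithm learns from $O(d/m)$ domains. Forgetting persists under strong regularization and under penalties on the weight. With label noise it can affect even the Bayes predictor.

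## 1. Introduction

An HTL algorithm receives a small training set and a hypothesis trained elsewhere, without the data behind that hypothesis. Kuzborskij & Orabona (2013) motivate this framework by applications in which domains are numerous or arrive one at a time. They analyze Regularized Least Squares (RLS) biased towards the source, and recommend choosing the weight of the source by minimizing a penalized Leave-One-Out (LOO) risk.

Their analysis concerns one transfer. When domains arrive one at a time, however, the natural source for the next domain is the hypothesis just produced. We ask whether LOO-tuned transfers can be composed: *does knowledge accumulate along the chain, at least when all the domains are identical?*

The answer depends sharply on the first source. Scale the labels so that the zero hypothesis has risk 1, and measure a source by its risk after the best rescaling. The critical value is

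$$r_c=(m^2/d)^{1/m}.$$

Below $r_c$, the noiseless chain converges geometrically. Above $r_c$, with or without noise, the risk climbs to nearly 1 and stays there for exponentially many domains. The same algorithm with the weight fixed at 1 converges from every source.

The cause is a rare event. Occasionally the tuned weight is close to zero, and the fresh correction overwrites part of the inherited hypothesis. This costs little in a single transfer, but no later rescaling can undo it.

Section 2 states the problem and Section 3 reviews related work. Section 4 describes the algorithm. The main result is Theorem 2 in Section 5, which we discuss in Section 5.1 and prove in Section 5.2. Section 6 concludes.

## 2. Definitions and Problem Setting

Norms are Euclidean for vectors and operator norms for matrices. We write $[t]_+=\max(t,0)$ and $\mathbb E[Z;\mathcal E]=\mathbb E[Z\mathbf 1_{\mathcal E}]$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants.

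Examples are drawn from the distribution $\mu$ given by

$$x\sim N(0,I_d),\qquad y=\theta^\top x+\sigma\xi,\qquad \|\theta\|^2+\sigma^2=1,$$

where $\xi\sim N(0,1)$ is independent of $x$. The *expected risk* of $w\in\mathbb R^d$ under the square loss is $R(w)=\|w-\theta\|^2+\sigma^2$, so $R(0)=1$. The *rescaled risk* of $w\ne0$ is

$$r(w):=\min_{\beta\in\mathbb R}R(\beta w)=1-\frac{(\theta^\top w)^2}{\|w\|^2}\le \min\{R(w),1\}.$$

### 2.1. Repeated Hypothesis Transfer Problem

**Definition 1 (Transfer chain).** *Let $S_1,S_2,\dots$ be independent training sets, each of $m$ i.i.d. examples from $\mu$. The transfer chain of an HTL algorithm starts at a source $w_0\neq0$, and $w_t$ is the output of the algorithm on $S_t$ with source $w_{t-1}$.*

We write $r_t=r(w_t)$ and exclude the trivial case $r_0=0$. Since the domains coincide, no loss along the chain can be attributed to a mismatch between them.

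## 3. Related Work

Choosing source weights by LOO was proposed by Orabona et al. (2009) and Tommasi et al. (2010). The guarantees of Kuzborskij & Orabona (2013; 2017) and Aghbalou & Staerman (2023) improve as the target risk of the source decreases. They apply to a single transfer, and our results do not contradict them.

Chains with the weight fixed at 1 are studied as continual linear regression (Evron et al., 2022; Lin et al., 2023). Levinstein et al. (2025) obtain optimal rates with a regularization schedule, and Karpel et al. (2026) determine the best fixed regularization in high dimension. Karakida & Akaho (2022) find forgetting between identical tasks when their sample sizes are unbalanced. None of these analyses fits a source weight to each new sample.

The closest observation we know is due to Galashov et al. (2025). They explain, and show experimentally, that refitting the last layer of a network on every minibatch fails for small batches. Their remedy is to regularize that layer towards its previous value. Our weight acts as a one-dimensional last layer. Their theory covers continuous-time training and a single update, and gives no threshold or escape time for this failure. Wu et al. (2018) show that greedy tuning of step sizes can harm long runs. Zhao et al. (2026) prove metastability of finite-batch SGD through a different mechanism, rare disagreements between gates.

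Our proofs use the exponential drift method (Hajek, 1982) and the comparison of spherical and Gaussian marginals (Diaconis & Freedman, 1987).

## 4. Repeated Transfer through Regularized Least Squares

From now on $X\in\mathbb R^{m\times d}$ holds the inputs of one training set as rows, and $y,\xi\in\mathbb R^m$ hold its labels and noise. Fix $\lambda\ge0$, and put $K=XX^\top/d$ and $G=(K+m\lambda I)^{-1}$.

**Algorithm 1.** *Given a source $w$ and a weight $\beta$, biased RLS returns*

$$w^+=\operatorname*{argmin}_{\omega}\ \frac1m\|X\omega-y\|^2+\lambda d\,\|\omega-\beta w\|^2=\beta w+\frac1dX^\top G(y-\beta Xw).$$

For $\lambda=0$ the last expression is the definition. This is Algorithm 1 of Kuzborskij & Orabona (2013) with a weighted source, applied to the inputs $x/\sqrt d$, whose norm is close to 1.

The $i$-th LOO residual is $(G(y-\beta Xw))_i/G_{ii}$ (Cawley & Talbot, 2007). The LOO risk is therefore

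$$\hat R^{\rm loo}(\beta)=\frac1m(y-\beta Xw)^\top W(y-\beta Xw),\qquad W=G\operatorname{diag}(G)^{-2}G .$$

Let $\hat\beta$ be its minimizer.

**Definition 2 (Weight rules).** *The untuned rule takes $\beta=1$. The LOO rule takes $\beta=\hat\beta$. A shrinkage rule takes any $\beta$ between $0$ and $\hat\beta$, chosen as a function of the current and past training sets.*

Adding to $\hat R^{\rm loo}$ a convex penalty that is minimal at zero gives a shrinkage rule. Examples are the quadratic penalty suggested by Kuzborskij & Orabona (2013) and the constraint $0\le\beta\le1$.

Our bounds involve

$$D=\frac d{m^2},\qquad \eta=\frac1{1+m\lambda},\qquad L=1+\log(1+m\lambda).$$

We fix $\varepsilon\in(0,1/3]$, then a sufficiently small $\delta>0$, and then a sufficiently large $D_0$. **Throughout, $m\ge3$ and $D\ge D_0$.** The numbers $\delta,D_0$ and the positive constants $c,C,c_i,C_i$ depend only on $\varepsilon$.

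### 4.1. A Single Transfer in Coordinates

Fix a source $w$ with $r=r(w)>0$. Choose $u=\pm w/\|w\|$ so that $a:=\theta^\top u\ge0$. Write $\theta=au+sv$ with $s\ge 0$ and a unit vector $v\perp u$, so that $r=1-a^2=s^2+\sigma^2$. Set

$$g=Xu,\qquad X_\perp=X-gu^\top,\qquad h=(sXv+\sigma\xi)/\sqrt r .$$

Then $g$ and $h$ are independent standard Gaussian vectors, and $y=ag+\sqrt r\,h$. Define $b,\hat b$ by $\beta w=bu$ and $\hat\beta w=\hat bu$. With $\tilde y=y-bg$, we have

$$\hat b=a+\sqrt r\,\tau,\qquad \tau:=k^\top h,\qquad k:=\frac{Wg}{g^\top Wg},$$

$$w^+=Bu+z,\qquad B:=b+\frac{g^\top G\tilde y}d,\qquad z:=\frac{X_\perp^\top G\tilde y}{d}\perp u .$$

Let $Q$ be the orthogonal projection onto $g^\perp$. Since $Q\tilde y=\sqrt r\,Qh$, we have $z\neq0$ almost surely, whatever the weight.

Let $K_\perp=X_\perp X_\perp^\top/(d-1)$ and $\zeta=K_\perp^{-1/2}Xv$. By rotation invariance, $g,K_\perp,\zeta,\xi$ are independent. Moreover, $\zeta$ is distributed as the first $m$ coordinates of a uniform point on the sphere of radius $\sqrt{d-1}$ in $\mathbb R^{d-1}$. The matrices $K,G,W$ and the vector $k$ depend only on $(g,K_\perp)$. Put

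$$p=\theta^\top z,\qquad J=\frac{\|\zeta\|^2}{d-1},\qquad Y=1+\frac{\|\zeta\|^2+\|\xi\|^2}{m}.$$

The vector $z$ lies in the row space of $X_\perp$, and $J$ is the squared length of the projection of $v$ onto that space. Hence

$$p^2\le rJ\|z\|^2,\qquad J\le 2Ym/d. \tag{1}$$

With $n=d-1$ and $t=\|\zeta\|^2<n$, the density of $\zeta$ relative to $N(0,I_m)$ is

$$\psi(t)=\frac{\Gamma(n/2)}{(n/2)^{m/2}\,\Gamma((n-m)/2)}\cdot(1-t/n)^{(n-m-2)/2}e^{t/2}.$$

The first factor is $e^{O(m^2/n)}$ by Stirling's formula. The second is largest at $t=m+2$, where it is at most $e^{(m+2)^2/(2n)}$. It is at least $e^{-t^2/(2n)}$ for $t\le n/2$. Thus

$$\psi(t)\lesssim1\ \text{ for all }t,\qquad \psi(t)\gtrsim1\ \text{ for }t=O(m). \tag{2}$$

In particular, $\mathbb EY^2\lesssim1$ and $\mathbb Ee^{\delta Y}\lesssim1$.

We work on the event

$$\mathcal E=\{\|K_\perp-I\|\le\delta,\ \ \|g\|^2\le\delta^2d,\ \ J\le1/2\}.$$

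The singular values of an $m\times n$ standard Gaussian matrix, $m\le n$, are within $\sqrt m+t$ of $\sqrt n$ except with probability $2e^{-t^2/2}$ (Davidson & Szarek, 2001). Together with (2) and chi-square tails, this gives $\mathbb P(\mathcal E^c)\le Ce^{-cd}$.

On $\mathcal E$ we have $\|h\|^2\le2mY$. Also, each of $K$, $G/\eta=(I+\eta(K-I))^{-1}$ and $W$ is $I+O(\delta)$. Consequently,

$$\|z\|^2=(1+O(\delta))\frac{\eta^2\|\tilde y\|^2}d,\qquad |B-b|\le2\delta\|z\|,\qquad \|w^+\|^2=(1+O(\delta))(b^2+\|z\|^2). \tag{3}$$

Under the LOO rule, $\tilde y=\sqrt r(I-gk^\top)h$. On $\mathcal E$ we then obtain, using (1) and (3),

$$\tilde y=\sqrt r\,(Q+O(\delta))h,\qquad \|z\|^2\lesssim\eta^2rYm/d,\qquad |p|\lesssim\eta rYm/d. \tag{4}$$

## 5. Analysis by Exponential Drift

We first record that neither repetition nor tuning is harmful alone. Part (a) is a standard calculation; see Lin et al. (2023) and Karpel et al. (2026) for more precise versions.

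**Theorem 1.**

*(a) The untuned chain satisfies*
$$\mathbb ER(w_t)\le(1+C\eta)\sigma^2+e^{-c\eta mt/d}\|w_0-\theta\|^2 .$$

*(b) One transfer with the LOO rule satisfies $\mathbb E[R(w^+);\mathcal E]\le(1+C/m)\,r(w)$.*

*Proof.* (a) Let $\Pi=X^\top GX/d$, so that $0\preceq\Pi\preceq I$ and
$$w^+-\theta=(I-\Pi)(w-\theta)+\sigma X^\top G\xi/d.$$
Rotation invariance gives
$$\mathbb E\|w^+-\theta\|^2\le\big(1-\mathbb E\operatorname{tr}(KG)/d\big)\|w-\theta\|^2+\sigma^2\,\mathbb E\operatorname{tr}(KG^2)/d.$$
On $\mathcal E$ we have $\operatorname{tr}(KG)\ge\eta m/2$. Also $KG^2\preceq\eta^2(K+K^{-1})$ always, and $\mathbb E\operatorname{tr}(K+K^{-1})=m+md/(d-m-1)\le3m$. Iterating proves the claim.

(b) On $\mathcal E$, equations (3) and (4) give
$$R(w^+)=r+(B-a)^2+\|z\|^2-2p\le r\big(1+2\tau^2+O(Ym/d)\big).$$
When the first two conditions of $\mathcal E$ hold, $\mathbb E[\tau^2\mid g,K_\perp]\le2/\|g\|^2$. Finally, $\mathbb E\|g\|^{-2}=1/(m-2)$ and $m/d\le1/m$. ∎

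Our main result describes the combination of the two.

**Theorem 2.**

*(i) Forgetting. Let $\sigma$ be arbitrary. Set $\ell=L$ for the LOO rule, and $\ell=1/\eta$ for a general shrinkage rule. Let $T_1=\lceil\frac{d}{\eta m}\log\frac1{r_0}\rceil$. For every $T\ge\max(T_1,1)$,*

$$\mathbb P\Big(r_t\ge1-\frac\varepsilon m\ \text{ for all } T_1\le t\le T\Big)\ge1-C\exp\Big(-\frac{cD\,r_0^{(1+\varepsilon)m}}{\ell^2}\Big)-CT\exp\Big(-\frac{cD}{\ell^2}\Big).$$

*(ii) Survival. Let $\sigma=0$ and $L\le\sqrt D$, and use the LOO rule. For every $T\ge1$,*

$$\mathbb P\big(r_t\le e^{-c\eta mt/d}\ \text{ for all }t\le T\big)\ge1-C\sqrt{D\,r_0^{(1-\varepsilon)m}}-CTe^{-c\sqrt d}.$$

*(iii) Escape. Let $\sigma=0$ and use the LOO rule. For every $w_0$ and every $A\ge1$, the first time at which $r_t\le e^{-A/m}$ has expectation at most $\exp(CAD/\eta)$.*

### 5.1. Implications

First consider the LOO rule with $D\to\infty$ and $L=D^{o(1)}$. This includes every $m\le d^{0.49}$ and every $0\le\lambda\le d^{10}$. Recall that $r_c=D^{-1/m}$.

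- If $r_0\ge r_c^{1-\varepsilon}$, then $Dr_0^{(1+\varepsilon)m}\ge D^{\varepsilon^2}$. With probability tending to one, $R(w_t)\ge1-\varepsilon/m$ from time $T_1$ until time $\exp(cD/L^2)$.
- If $\sigma=0$ and $r_0\le r_c^{1+2\varepsilon}$, then $Dr_0^{(1-\varepsilon)m}\le D^{-\varepsilon/3}$. With probability tending to one, $r_t$ decays geometrically until time $e^{c\sqrt d}$, on the same time scale as the untuned chain.

Since $\varepsilon$ is arbitrary, $\log(1/r_c)$ is determined up to a factor $1+o(1)$. The threshold is the same throughout this range of $\lambda$. Making RLS more stable slows learning and forgetting alike.

Next consider a useless source, $r_0=1$, with $\sigma=0$ and $m\lambda=O(1)$. By (i) and (iii), the expected number of domains needed to reach even $r_t\le e^{-1/m}$ is

$$\exp\big(\Theta(d/m^2)\big).$$

For $m=d^{1/4}$ this is $\exp(\Theta(\sqrt d))$. The untuned chain, from a source of unit norm, reaches any fixed risk within $O(d^{3/4})$ domains.

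With noise, the Bayes predictor $w_0=\theta$ has $r_0=\sigma^2$. In the first regime above, it is therefore forgotten whenever

$$m\log(1/\sigma^2)\le(1-\varepsilon)\log(d/m^2).$$

For example, fix $\sigma\in(0,1)$ and let $m\to\infty$ with $m=o(\log d)$. The factor lost in one transfer tends to 1 by Theorem 1(b), yet the chain turns the optimal hypothesis into one of risk at least $1-o(1)$.

Penalizing or constraining the weight towards zero does not remove the trap. Part (i) covers every shrinkage rule, with $d/(m(1+m\lambda))^2$ in the exponent. A learner can avoid the trap by computing two hypotheses from the current source, predicting with the tuned one and passing on the untuned one. Both guarantees of Theorem 1 then apply.

### 5.2. Proof of Theorem 2

The lemmas concern one step, conditionally on the past. A superscript $+$ denotes the value after that step. Define

$$\Phi=m\log(1/r),\qquad V=r^{(1-\varepsilon)m/2},\qquad \Delta=1-r^+/r,$$

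and note that $ma^2\le\Phi\le ma^2/r$. The first lemma bounds the relative gain $\Delta$ for a given sample. The second shows that the tuning error $\tau$ has essentially a Student density, including in its tails.

**Lemma 1.**

*(a) For every weight,*
$$\Delta\le J\qquad\text{and}\qquad \Delta\le2J-\frac{a^2\|z\|^2}{2r\|w^+\|^2}.$$

*(b) Under the LOO rule and on $\mathcal E$, with $\kappa=\eta a/|b|$, we have $-m\Delta\lesssim Y(\kappa+\kappa^2)/D$. If $a^2\ge m/d$, we also have $m\Delta\lesssim Y^2\min(1,\kappa)/D$.*

*(c) Under the LOO rule and on $\mathcal E$, suppose that $\sigma=0$, $b\ge3a/4$ and $\|Qh\|^2\ge\sqrt\delta\|h\|^2$. Then*
$$p\ge\frac{\eta r\|Qh\|^2}{2d}\qquad\text{and}\qquad r\Delta\ge\frac{p(a^2+p)}{8(b^2+p)} .$$

*Proof.* Since $\theta^\top w^+=aB+p$ and $\|w^+\|^2=B^2+\|z\|^2$,

$$r\Delta=\frac{2aBp+p^2-a^2\|z\|^2}{\|w^+\|^2}=\frac{p^2}{\|z\|^2}-\frac{(a\|z\|-pB/\|z\|)^2}{\|w^+\|^2}. \tag{5}$$

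Part (a) follows from the second form, from (1), and from $(t-t')^2\ge t^2/2-t'^2$. In particular, $r^+>0$ almost surely.

For (b), the first form gives

$$-r\Delta\le\frac{2a|p|}{\|w^+\|}+\frac{a^2\|z\|^2}{\|w^+\|^2},\qquad r\Delta\le\frac{(2a+\sqrt{J})\,|p|}{\|w^+\|}.$$

Insert (4) and $\|w^+\|\ge|b|/2$. For the second claim, also use $\Delta\le J$ and the fact that $\sqrt J\le a\sqrt{2Y}$ when $a^2\ge m/d$.

For (c), $\sigma=0$ implies $p=\sqrt r\,h^\top G\tilde y/d$. By (3), (4) and the assumption on $Qh$,

$$p=(1+O(\sqrt\delta))\,\eta r\|Qh\|^2/d,\qquad \|z\|^2=(1+O(\sqrt\delta))\,\eta p .$$

Moreover, $2a|B-b|p\le2\delta(a^2\|z\|^2+p^2)$. The first numerator in (5) is thus at least

$$\tfrac32a^2p+(1-2\delta)p^2-(1+2\delta)a^2\|z\|^2\ge\tfrac14p(a^2+p).$$

The denominator is at most $2(b^2+p)$. ∎

**Lemma 2.** *Let $q_\pm=1\pm\varepsilon/4$ and $f_\pm(t)=\sqrt m\,(1+t^2)^{-(q_\pm m+1)/2}$. There is an absolute constant $M$ such that, with*
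$$\mathcal N=\{Y\le M,\ \|Qh\|^2\ge m/M\},$$
*every measurable $F\ge0$ satisfies*

$$\mathbb E[e^{\delta Y}F(\tau);\mathcal E]\lesssim\int Ff_-,\qquad \mathbb E[F(\tau);\mathcal E\cap\mathcal N]\gtrsim\int Ff_+ . \tag{6}$$

*If $a>0$, then also*

$$\mathbb E\big[e^{\delta Y}F(\hat b/a);\ \mathcal E,\ |\hat b|\le\varepsilon a/4\big]\le CV\int_{-1}^1F(t)\,dt. \tag{7}$$

*Proof.* Condition on $(g,K_\perp)$ satisfying the first two conditions of $\mathcal E$. Write $h=H\nu$, where $\nu=(\zeta,\xi)$ and $H=r^{-1/2}[sK_\perp^{1/2},\ \sigma I]$. Then $HH^\top=I+O(\delta)$.

By (2), we may treat $\nu$ as standard Gaussian at the price of an absolute factor. For the upper bound we first drop the condition $J\le1/2$. For the lower bound we use that $\|\zeta\|^2\le Mm$ on $\mathcal N$, which also implies $J\le1/2$.

For Gaussian $\nu$ we have $\tau\sim N(0,\rho^2)$ with $\rho^{-2}=(1+O(\delta))\|g\|^2$. Also $\|\nu\|^2=\tau^2/\rho^2+\chi^2_{2m-1}$, where the last term is independent of $\tau$. Integrating out that term, the density of $\tau$ weighted by $e^{\delta Y}$ is at most an absolute multiple of

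$$\|g\|\exp(-q_-t^2\|g\|^2/2).$$

The substitution $g=g'/\sqrt{1+qt^2}$ gives

$$\mathbb E\big[\|g\|e^{-qt^2\|g\|^2/2}\big]=(1+qt^2)^{-(m+1)/2}\,\mathbb E\|g'\|, \tag{8}$$

with $g'$ standard Gaussian. The upper bound follows because $1+q_-t^2$ is at least both $(1+t^2)^{q_-}$ and $q_-(1+t^2)$.

For the lower bound, condition also on $\tau=t$, and suppose that $t^2\|g\|^2\le4m$. Then $Y\le6+\chi^2_{2m-1}/m$. Choose an $(m-2)$-dimensional subspace orthogonal to $g$ and to $HH^\top k$. The projection of $h$ onto it is independent of $\tau$ and has covariance at least $I/2$. Thus $\|Qh\|^2$ stochastically dominates $\chi^2_{m-2}/2$. Since $m\ge3$, a large absolute $M$ makes the conditional probability of $\mathcal N$ at least $1/2$.

The density of $\tau$ on $\mathcal N$ is therefore $\gtrsim\|g\|e^{-q_+t^2\|g\|^2/2}$ whenever $t^2\|g\|^2\le4m$. Make the substitution in (8) and keep only $m/4\le\|g'\|^2\le4m$, which ensures both restrictions on $g$. The restriction on $K_\perp$ is independent and has probability at least $1/2$. Finally, $1+q_+t^2$ is at most both $(1+t^2)^{q_+}$ and $q_+(1+t^2)$. This proves (6).

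For (7), the value $\hat b/a=t$ corresponds to $\tau=-(1-t)a/\sqrt r$, with Jacobian $a/\sqrt r$. For $|t|\le\varepsilon/4$,

$$1+\tau^2\ge1+q_-^2a^2/r\ge\max\{q_-^2/r,\ r^{-q_-^2}\}.$$

By (6), the weighted density of $\hat b/a$ on this interval is at most

$$Ca\sqrt m\,r^{q_-^3m/2}\le C\sqrt\Phi\,e^{-(1-3\varepsilon/4)\Phi/2}\le CV.\qquad∎$$

We will apply (7) with

$$\int_{-1}^1\min\Big(1,\frac\eta{|t|}\Big)dt=2\eta L,\qquad \int_{\mathbb R}\min\Big(1,\frac{\eta^2}{Dt^2}\Big)dt=\frac{4\eta}{\sqrt D}. \tag{9}$$

Next we show that, above the critical risk, the rare small weights outweigh all progress.

**Lemma 3.** *There is $c_3>0$ such that the following holds for the rules and values of $\ell$ in Theorem 2(i). If $0\le\gamma\le c_3D$, then $\mathbb E[e^{\gamma(\Phi^+-\Phi)};\mathcal E]\le C$. If moreover $\Phi\ge\varepsilon/2$ and*
$$64/\varepsilon\le\gamma\le c_3D\,r^{(1+\varepsilon)m}/\ell^2,$$
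*then*
$$\mathbb E[e^{\gamma(\Phi^+-\Phi)};\mathcal E]\le1-\eta\gamma/D .$$

*Proof.* Let $Z=e^{\gamma(\Phi^+-\Phi)}=(1-\Delta)^{-\gamma m}$ and take $c_3\le\delta/8$. On $\mathcal E$ we have $\Delta\le J\le1/2$ and $2\gamma mJ\le\delta Y/2$. Hence

$$[Z-1]_+\le e^{2\gamma m[\Delta]_+}-1\le2\gamma m[\Delta]_+\,e^{\delta Y/2}.$$

As $m\Delta\le2Y/D$, this gives $\mathbb E[[Z-1]_+;\mathcal E]\le C\gamma/D$, which proves the first claim.

Now let $\Phi\ge\varepsilon/2$, so that $a^2\ge\varepsilon/(4m)\ge m/d$. For the LOO rule, Lemma 1(b) gives

$$[Z-1]_+\le C(\gamma/D)\,e^{\delta Y}\min(1,\kappa).$$

Where $|\hat b|>\varepsilon a/4$, we have $\kappa\le4\eta/\varepsilon$. Elsewhere we use (7), (9) and $V\le1$. For a general shrinkage rule $\eta\ell=1$, and the previous bound suffices. In both cases,

$$\mathbb E[[Z-1]_+;\mathcal E]\le C_1\eta\ell\gamma/D, \tag{10}$$

with $C_1$ independent of $c_3$.

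For the downward contribution, define

$$b_0=\eta a\sqrt{\frac{\gamma}{32MD}}\le a,\qquad \mathcal A=\mathcal E\cap\mathcal N\cap\{0\le\hat b\le b_0\}.$$

On $\mathcal A$, every shrinkage rule has $|b|\le b_0$. Since $\|\tilde y\|^2\ge r\|Qh\|^2$, equation (3) gives $\|z\|^2\ge\eta^2rm/(2Md)$. Therefore

$$\frac{a^2\|z\|^2}{2r\|w^+\|^2}\ge\frac{a^2}{8r}\min\Big(1,\frac{\|z\|^2}{b_0^2}\Big)\ge\min\Big(\frac{\varepsilon}{32m},\frac2{\gamma m}\Big)=\frac2{\gamma m}.$$

If $c_3\le1/(4M)$, we also have $2J\le1/(\gamma m)$ on $\mathcal A$. Lemma 1(a) then gives $\Delta\le-1/(\gamma m)$, so $Z\le1/2$ on $\mathcal A$.

The condition on $\hat b$ places $\tau$ in an interval of length $b_0/\sqrt r$, on which $1+\tau^2\le1/r$. By (6) and the upper limit on $\gamma$,

$$\mathbb P(\mathcal A)\gtrsim\sqrt m\,b_0\,r^{q_+m/2}\ge c\,\eta\sqrt{\gamma/D}\;r^{(1+\varepsilon)m/2}\ge c\,c_3^{-1/2}\,\eta\ell\gamma/D,$$

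with $c$ independent of $c_3$. By (10), $\mathbb E[Z;\mathcal E]\le1+C_1\eta\ell\gamma/D-\mathbb P(\mathcal A)/2$. Since $\ell\ge1$, a sufficiently small $c_3$ completes the proof. ∎

Below the critical risk the balance is reversed.

**Lemma 4.** *Let $\sigma=0$ and use the LOO rule.*

*(a) For an absolute constant $c_0\in(0,1)$,*
$$\mathbb P(\mathcal E,\ m\Delta\ge c_0\eta/D)\ge c_0\min\big(1,\sqrt{\Phi+\eta/D}\big).$$

*(b) Let $\mathcal E'=\mathcal E\cap\{m\Delta\ge-1\}$. There are $c_1,c_2\in(0,1)$ such that, if $L\le\sqrt D$ and $V\le c_1/\sqrt D$, then*
$$\mathbb E[V^+;\mathcal E']\le(1-c_2\eta/D)V,\qquad 1-\mathbb P(\mathcal E')\le C\eta V/\sqrt D+Ce^{-c\sqrt d}.$$

*Proof.* (a) Consider the event that $\mathcal E\cap\mathcal N$ occurs and
$$0\le\tau\le m^{-1/2}\min\big(1,\sqrt{\Phi+\eta/D}\big).$$
By (6), it has the required probability. On it, $b\ge a$ and $\|Qh\|^2/\|h\|^2\ge1/(2M^2)\ge\sqrt\delta$. So Lemma 1(c) applies, and $p\gtrsim\eta rm/d$. Also $r\tau^2\le a^2+\eta rm/d$, whence $b^2\lesssim a^2+p$. Lemma 1(c) now gives $r\Delta\gtrsim p\gtrsim\eta rm/d$.

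(b) Let $\Lambda=\min(1,[-m\Delta]_+)$. We bound its expectation on three parts of $\mathcal E$, using Lemma 1(b) on each.

First let $b\ge3a/4$, so that $\kappa\le4\eta/3$. By Lemma 1(c), $\Lambda=0$ unless $\|Qh\|^2/\|h\|^2<\sqrt\delta$. This ratio has law $\mathrm{Beta}((m-1)/2,1/2)$, so for $m\ge3$ the exception has probability at most $\sqrt\delta$. By Cauchy–Schwarz, this part contributes $O(\delta^{1/4})\,\eta/D$.

Next let $b<3a/4$ and $|b|>\varepsilon a/4$. Then $\kappa\le4\eta/\varepsilon$ and $|\tau|\ge a/(4\sqrt r)$. By (6), this part contributes at most

$$\frac{C\eta}D\,\frac{\sqrt r}{a}\int|t|f_-(t)\,dt\le\frac{C\eta}{D}\,\frac{\sqrt r}{a\sqrt m}\le\frac{C\eta}{D\sqrt\Phi}.$$

Finally let $|b|\le\varepsilon a/4$. Since $\kappa+\kappa^2\le\min(1,\kappa)+2\kappa^2$,
$$\Lambda\lesssim Y\big(\min(1,\kappa)/D+\min(1,\kappa^2/D)\big).$$
By (7), (9) and $L\le\sqrt D$, this part contributes at most $C\eta V/\sqrt D$.

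The assumption on $V$ implies $\Phi\ge\log D$. Adding the three parts gives

$$\mathbb E[\Lambda;\mathcal E]\le\frac\eta D\Big(O(\delta^{1/4})+\frac C{\sqrt{\log D}}+Cc_1\Big)\le\frac{c_0^2\eta}{12D}.$$

Here we choose $\delta$ first, which is possible because $c_0$ is absolute, and then $D_0$ and $c_1$.

We have $V^+/V=(1-\Delta)^{(1-\varepsilon)m/2}$, with exponent between $m/3$ and $m/2$. This ratio is at most $1+\Lambda$ on $\mathcal E'$. It is at most $1-c_0\eta/(6D)$ on the event in (a), which has probability at least $c_0$. The first claim follows with $c_2=c_0^2/12$.

On $\mathcal E\setminus\mathcal E'$ we have $\Lambda=1$. The portion with $|b|\le\varepsilon a/4$ therefore has probability at most $C\eta V/\sqrt D$. On the remaining portion, Lemma 1(b) forces $Y\ge cD$. By (2) and chi-square tails, this has probability at most $Ce^{-cmD}\le Ce^{-c\sqrt d}$. Adding $\mathbb P(\mathcal E^c)$ proves the second claim. ∎

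It remains to iterate these estimates.

*Proof of Theorem 2.* (i) Let $I_t$ indicate that $\mathcal E$ occurred in each of the first $t$ steps. Then $\mathbb P(I_T=0)\le CTe^{-cd}$. Set

$$\gamma=c_3D\,e^{-(1+\varepsilon)(\Phi_0+1)}/\ell^2.$$

We may assume $\gamma\ge64/\varepsilon$, since otherwise the claim is vacuous for large $C$. Let $t_1$ be the first time at which $\Phi_t\notin[\varepsilon/2,\Phi_0+1]$. By Lemma 3, the process

$$I_t\,e^{\gamma\Phi_t}(1-\eta\gamma/D)^{-t},$$

stopped at $t_1$, is a supermartingale with initial value $e^{\gamma\Phi_0}$. Suppose that $I_{T_1}=1$, and that by time $T_1$ the chain has either exited upwards or not exited. Since $T_1\ge D\Phi_0/\eta$, the stopped process is then at least $e^{\gamma(\Phi_0+\varepsilon/2)}$ at time $T_1$. By Markov's inequality, this has probability at most $e^{-\gamma\varepsilon/2}$. Outside these exceptional events, $t_1\le T_1$ and $\Phi_{t_1}<\varepsilon/2$.

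Restart from such a time with $\gamma'=c_3De^{-(1+\varepsilon)}/\ell^2\ge\gamma$. Let $t_2$ be the first later time at which $\Phi_t>\varepsilon$. Before $t_2$, each step raises the conditional expectation of $I_te^{\gamma'\Phi_t}$ by at most $Ce^{\gamma'\varepsilon/2}$. This follows from the first claim of Lemma 3 when $\Phi_t<\varepsilon/2$, and from the second otherwise. Hence

$$\mathbb P(t_2\le T,\ I_T=1)\le(1+CT)\,e^{-\gamma'\varepsilon/2}.$$

Since $\Phi_t\le\varepsilon$ implies $r_t\ge1-\varepsilon/m$, adding the three exceptional probabilities proves (i).

(ii) Put $V_*=c_1/\sqrt D$. Now let $I_t$ indicate that $\mathcal E'$ occurred in each of the first $t$ steps and that $V_0,\dots,V_{t-1}\le V_*$. By Lemma 4(b),

$$I_tV_t\,(1-c_2\eta/D)^{-t}$$

is a nonnegative supermartingale. By the maximal inequality, it ever exceeds $V_*$ with probability at most $V_0/V_*$. The probability that for some $t<T$ we have $I_t=1$ and $V_t\le V_*$, but $\mathcal E'$ fails at the next step, is at most

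$$\sum_{t<T}\Big(\frac{C\eta}{\sqrt D}\,\mathbb E[I_tV_t]+Ce^{-c\sqrt d}\Big)\le C\sqrt D\,V_0+CTe^{-c\sqrt d}.$$

Outside these two events, induction gives $I_t=1$ and $V_t\le V_*e^{-c_2\eta t/D}$ for all $t\le T$. Since $V_t\ge r_t^{m/2}$, we conclude that $r_t\le e^{-2c_2\eta mt/d}$.

(iii) Call a step successful if $m\Delta\ge c_0\eta/D$. Such a step raises $\Phi$ by at least $c_0\eta/D$, so $N=\lceil AD/(c_0\eta)\rceil$ consecutive successes give $\Phi\ge A$. After $j-1$ consecutive successes, $\Phi+\eta/D\ge j/N$. By Lemma 4(a), from any state the probability of $N$ consecutive successes is at least

$$\prod_{j=1}^Nc_0\sqrt{j/N}\ge(c_0/\sqrt e)^N .$$

Dividing time into blocks of length $N$ bounds the expected hitting time by $N(\sqrt e/c_0)^N\le\exp(CAD/\eta)$. ∎

## 6. Conclusions and Future Work

We have shown that a guarantee for one LOO-tuned transfer does not carry over to a chain of them. For $m\ll\sqrt d$ and noiseless labels, the chain keeps its source below the rescaled risk $(m^2/d)^{1/m}$ and forgets it above. For bounded $m\lambda$, the resulting trap lasts $\exp(\Theta(d/m^2))$ domains.

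The forgetting bound holds for all noise levels and all shrinkage rules, while the matching survival and escape bounds are proved only for the noiseless LOO rule. It remains to find the exact thresholds in the other cases, and the quantity that replaces $d$ for anisotropic inputs. We also kept $\lambda$ fixed and passed on one hypothesis. Our analysis does not determine what happens when $\lambda$ is tuned together with the weight, or when several past hypotheses are kept as sources.
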